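\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{On the numerical rank of the correction in powers and exponentials of stochastic quasi-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a(z)=\sum_{j=-n_-}^{n_+}a_jz^j$ have nonnegative coefficients with unit sum, and set $m=n_-+n_+$. Let $A=T(a)+E$ be a semi-infinite substochastic matrix, where $T(a)$ is the Toeplitz matrix with symbol $a(z)$ and $E$ vanishes outside its first $b$ columns. We prove that, up to an error $\varepsilon$ in the infinity norm, $A^k$ and $\exp(t(A-I))$ differ from their Toeplitz parts by a matrix of rank at most $C(b+m\log(2m/\varepsilon))$. The constant $C$ is absolute: it does not depend on $k$, $t$ or the entries of $A$. The bound extends to finite matrices with two separate boundaries of this kind, and to products of such matrices with the same symbol and different corrections. If the column sums are also at most one, in particular if $E=0$, the bound $C(b+m\log(2/\varepsilon))$ holds in the spectral norm, and this order is optimal. For nonnegative symbols with infinitely many coefficients, the numerical rank stays bounded in $k$ if $\sum_jj^2a_j<\infty$, and no weaker moment condition is sufficient. This answers a question of Bini and Meini in the case of nonnegative symbols.
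\end{abstract}

\section{The problem and its motivation}
Let $a(z)=\sum_{j\in\ZZ}a_jz^j$ have absolutely summable coefficients. We write $T(a)=(a_{j-i})_{i,j\ge1}$ for the associated Toeplitz matrix and $T_n(a)$ for its leading $n\times n$ section, with $T_\infty(a)=T(a)$. A quasi-Toeplitz (QT) matrix is a sum $A=T(a)+E$, where the correction $E$ accounts for the boundary. The subject of this paper is the numerical rank of the correction
\[
D_k=A^k-T(a^k)
\]
for large $k$, and of the analogous correction of the exponential.

Bini and Meini \cite{bm} showed that if $\sum_j|ja_j|<\infty$ and $E$ has summable entries, then so do $D_k$ and $\exp(A)-T(\exp(a))$. Their algorithm for the exponential, like the QT arithmetic developed in \cite{bmm,bmm2,bmr}, stores each correction as a product of two slim matrices. Its cost grows with the square of the numerical rank, so that it is effective only as long as this rank is small. The exact rank of $T(a)^k-T(a^k)$ grows linearly with $k$ already for $a(z)=z+z^{-1}$. In the experiments of \cite{bm}, however, the numerical rank appeared to be bounded. The analysis of this behavior, and of its relation to the decay of the coefficients $a_j$, is left there as an open problem.

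In queueing models, in discretized diffusions and in the pricing of options under jump-diffusion processes, the off-diagonal entries are nonnegative. After a normalization, $A^k$ and $\exp(t(A-I))$ are then the transition matrices of a random walk which is absorbed, reflected or delayed at the boundary. One needs them for long times and large sizes, and often for a drift close to zero, as in a queue in heavy traffic. It is therefore important to have bounds which are uniform in the coefficients as well as in $k$, $t$ and $n$.

The closest earlier results rely on rational approximation. Kressner and Luce \cite{kl} bound the numerical displacement rank of the exponential of a finite Toeplitz matrix with real or sectorial spectrum. Their estimates involve the conditioning of the eigenvectors or the angle of the sector. This approach works well for symmetric symbols. For a walk with drift, however, the curve described by $a(z)-1$, $|z|=1$, is tangent to the imaginary axis at the origin, and no sector is available in the semi-infinite case. Massei and Robol \cite{mr} bound the off-diagonal singular values of functions of quasiseparable matrices by means of contour integrals, with constants which depend on the function. For symmetric tridiagonal Toeplitz matrices with a modified first entry, $D_k$ is identified as a Hankel matrix in \cite{bm24}. Entrywise asymptotics for a fixed centered walk absorbed on a half-line are given in \cite{uchiyama}. We know of no earlier rank bound which is uniform in time and covers drift or general boundary entries.

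\subsection{New results}
For $p=2$ or $p=\infty$, denote by $\|\cdot\|_p$ the operator norm on $\ell^p$ and set
\[
\rk_{\varepsilon,p}(M)=\min\{\rk(G):\ \|M-G\|_p\le\varepsilon\},\qquad 0<\varepsilon\le1.
\]
For transition matrices, the infinity norm measures the error in total variation from the worst initial state. We call $a(z)$ {\em stochastic} if $a_j\ge0$ and $a(1)=1$. In this case $\|T(a^k)\|_p=1$, so that $\varepsilon$ is a tolerance relative to the semi-infinite Toeplitz part.

Let $a(z)=\sum_{j=-n_-}^{n_+}a_jz^j$ be stochastic, with bandwidth $m=n_-+n_+\ge1$. Let $A=T(a)+E$ be substochastic, with $E$ confined to the first $b$ columns. Our main result, Theorem \ref{thm:main}, is that
\begin{equation}\label{eq:intro}
\rk_{\varepsilon,\infty}(D_k)\le C\left(b+m\log\frac{2m}{\varepsilon}\right)\qquad\hbox{for all }k\ge1,
\end{equation}
where $C$ is an absolute constant. Nothing is assumed about drift, irreducibility, periodicity or the size of the nonzero entries. The same bound holds for exponentials, for finite matrices with two separate boundaries, and for products $A_1\cdots A_k$ in which the symbol is fixed and the boundary entries change at every step. If the column sums are also at most one, we obtain $\rk_{\varepsilon,2}(D_k)\le C(b+m\log(2/\varepsilon))$. This order is optimal, and so is the order of \eqref{eq:intro} when $\varepsilon\le1/m$.

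We then determine the role of the decay of the coefficients. For a stochastic symbol with $\sum_jj^2a_j<\infty$, and the same kind of boundary, the numerical rank is still bounded in $k$. The weight $j^2$ cannot be replaced by any weight $\omega(j)$ with $\liminf\omega(j)/j^2=0$. In particular, under the hypothesis $\sum_j|ja_j|<\infty$ of \cite{bm}, the numerical rank of $T(a)^k-T(a^k)$ can be unbounded, even for a symmetric stochastic symbol.

The proofs do not use eigenvalues or resolvents. We estimate the matrix of the $r\times r$ minors of a product, and regard it as describing $r$ walkers which cannot share a site, following Karlin and McGregor \cite{km}. A boundary, whatever its entries, can hold at most $b$ of these walkers. Most of the others soon reach the Toeplitz region, where their distributions spread out and the minors become small by Hadamard's inequality. Minors are multiplicative, so this gain can be iterated. Bounding a dimension through the contraction of volumes is a familiar idea in the theory of attractors \cite{temam}. To pass from small minors to a low-rank approximation, we use an $\ell^1$ version of the maximal volume and volume sampling arguments of \cite{gt,drvw}.

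Section \ref{sec:prel} introduces the class of matrices and the tools concerning minors. Section \ref{sec:vol} proves the contraction of volumes. Section \ref{sec:band} contains the upper and lower bounds for banded symbols, and Section \ref{sec:gen} treats symbols with infinitely many coefficients. Section \ref{sec:final} discusses some consequences and the remaining questions.

\section{Preliminaries}\label{sec:prel}
Let $a(z)$ be stochastic, let $b\ge0$ be an integer, and let $2b<n\le\infty$. We divide $\ZZ$ into the {\em left zone} $\{y\le b\}$, the {\em interior} $\cI=\{b<y\le n-b\}$ and the {\em right zone} $\{y>n-b\}$, which is empty if $n=\infty$. We denote by $d(y)$ the distance from $y$ to $\ZZ\setminus\cI$.

Define $\cM_n(a,b)$ as the set of nonnegative $n\times n$ matrices $A$ such that, for every row $i$,
\begin{equation}\label{eq:class}
\begin{split}
&A_{i,j}=a_{j-i}\quad\hbox{for }j\in\cI,\\
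&\sum_{j=1}^bA_{i,j}\le\sum_{j=-\infty}^{b}a_{j-i},\qquad
\sum_{j=n-b+1}^nA_{i,j}\le\sum_{j=n-b+1}^{\infty}a_{j-i}.
\end{split}
\end{equation}
The last condition is void if $n=\infty$. Thus the mass which a Toeplitz row sends into a zone may be discarded, or redistributed at will among the $b$ states of that zone.

These matrices are substochastic, and $T_n(a)$ is one of them. The set $\cM_\infty(a,b)$ consists exactly of the substochastic matrices $T(a)+E$ with $E$ confined to the first $b$ columns. For finite $n$, if $a_j=0$ for $|j|>n-b$, then $\cM_n(a,b)$ contains every substochastic matrix $T_n(a)+E$ with $E$ confined to the leading and trailing $b\times b$ corners.

Let $X,X_1,X_2,\ldots$ be independent with $\PP(X=j)=a_j$, and set $S_l=X_1+\cdots+X_l$, $S_0=0$. When they exist, the mean and the variance of $X$ are denoted by $\mu$ and $v$.

Given $A_1,A_2,\ldots\in\cM_n(a,b)$, we construct a Markov chain $Z_l$ on $\{1,\ldots,n\}$ with the additional absorbing states $0$ and $n+1$. Suppose that $Z_{l-1}=i$ is not one of these two states. If $i+X_l\in\cI$, set $Z_l=i+X_l$. If $i+X_l\le b$, choose $Z_l=j\in\{1,\ldots,b\}$ with probability $(A_l)_{i,j}/\PP(i+X\le b)$, and $Z_l=0$ with the remaining probability. The right zone is treated in the same way. By \eqref{eq:class} this is well defined, and
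\[
(A_1\cdots A_k)_{i,j}=\PP(Z_k=j\mid Z_0=i),\qquad T_n(a^k)_{i,j}=\PP(i+S_k=j).
\]
For $l\le l'$ we have
\begin{equation}\label{eq:osc}
|d(Z_l)-d(Z_{l'})|\le\max_{l\le s,s'\le l'}|S_s-S_{s'}|.
\end{equation}
This is clear if the chain stays in $\cI$ from time $l$ to time $l'$. Otherwise, if $s$ and $s'$ are the first and the last of these times at which it is outside $\cI$, then $d(Z_l)\le|S_s-S_l|$ and $d(Z_{l'})\le|S_{l'}-S_{s'}|$.

We use three classical inequalities. Kolmogorov's inequality states that $\PP(\max_{l\le t}|S_l-l\mu|>x)\le vt/x^2$. By Ville's inequality, a nonnegative supermartingale which starts at $1$ ever exceeds $x$ with probability at most $1/x$. By Kingman's inequality \cite{kingman}, a real random walk started at $0$, whose steps have mean $-\gamma<0$ and variance $v$, has a supremum with expectation at most $v/(2\gamma)$.

For a finite square matrix $M$, let $M^{[r]}$ be the compound matrix formed by its $r\times r$ minors. Its rows and columns are indexed by sets of $r$ indices, and $(MN)^{[r]}=M^{[r]}N^{[r]}$. Its rows are the exterior products $u_1\wedge\cdots\wedge u_r$ of rows of $M$, and exterior products satisfy $\|\alpha\wedge\beta\|_1\le\|\alpha\|_1\|\beta\|_1$. Define
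\[
V_r(M)=\|M^{[r]}\|_\infty=\max_{|J|=r}\sum_{|K|=r}|\det M_{J,K}|,
\]
with $V_0(M)=1$, and $V_r(M)=0$ if $r$ exceeds the order of $M$. Then $V_r(MN)\le V_r(M)V_r(N)$ and $V_r(M)\le\|M\|_\infty^r$.

\begin{lemma}\label{lem:vol}
Let $M$ be a finite square matrix and $r\ge1$. There is a matrix $G$ of rank less than $r$ such that $\|M-G\|_\infty\le rV_r(M)^{1/r}$. If $\|M\|_1\le1$, then the singular values satisfy $\sigma_r(M)\le V_r(M)^{1/(2r)}$.
\end{lemma}

\begin{proof}
Write $V_j=V_j(M)$. If $V_r=0$, then $\rk M<r$. Otherwise $V_j>0$ for $j\le r$. Let $\delta_j$ be the distance in the infinity norm from $M$ to the matrices of rank at most $j$. Fix $j<r$, a set $J$ of rows which attains $V_j$, and a row $i\notin J$.

For each $K$ with $\det M_{J,K}\ne0$, subtract from row $i$ the combination of the rows in $J$ which agrees with it on $K$. By the Schur complement formula, the residual has $\ell^1$ norm
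\[
\frac1{|\det M_{J,K}|}\sum_{y\notin K}|\det M_{J\cup\{i\},K\cup\{y\}}|.
\]
Average these numbers with the weights $|\det M_{J,K}|/V_j$. Each set of $j+1$ columns occurs at most $j+1$ times, so the average is at most $(j+1)V_{j+1}/V_j$. Hence every row is within this distance of the span of the rows in $J$, and $\delta_j\le(j+1)V_{j+1}/V_j$. It follows that $\delta_{r-1}^r\le\delta_0\cdots\delta_{r-1}\le r!\,V_r$, which gives the first claim.

For the second, $\sigma_r^r\le\sigma_1\cdots\sigma_r=\|M^{[r]}\|_2\le(\|M^{[r]}\|_1V_r)^{1/2}$, and $\|M^{[r]}\|_1\le\|M\|_1^r\le1$.
\end{proof}

The next lemma says that many flat vectors in a short window span a small volume.

\begin{lemma}\label{lem:had}
Let $u_i=f_i+g_i$ for $i=1,\ldots,s$. Suppose that the $f_i$ are supported in a common set of at most $N$ indices, that $\|f_i\|_2^2\le\theta$, and that $\|g_i\|_1\le\eta$, where $\eta>0$. Then
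\[
\|u_1\wedge\cdots\wedge u_s\|_1\le(2\eta)^s\exp\left(\frac{N\theta}{2\eta^2}\right).
\]
\end{lemma}

\begin{proof}
The exterior product of $j$ of the vectors $f_i$ has at most $N^j/j!$ nonzero coordinates. By Hadamard's inequality its Euclidean norm is at most $\theta^{j/2}$. Its $\ell^1$ norm is therefore at most
\[
\left(\frac{(N\theta)^j}{j!}\right)^{1/2}\le\eta^j\exp\left(\frac{N\theta}{2\eta^2}\right).
\]
Expand $u_1\wedge\cdots\wedge u_s$ into $2^s$ terms. In a term with $j$ factors $f_i$, the other factors contribute at most $\eta^{s-j}$.
\end{proof}

\section{Contraction of volumes}\label{sec:vol}
In this section $a(z)$ is stochastic with $0<v<\infty$, and $m\ge1$ and $0<\kappa\le1$ are real numbers such that
\begin{equation}\label{eq:mk}
|\mu|\le m,\qquad\sum_{|j-\mu|\le m}(j-\mu)^2a_j\ge\kappa v.
\end{equation}
In particular $v\le m^2/\kappa$. A symbol of bandwidth $m$ satisfies \eqref{eq:mk} with $\kappa=1$.

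We first measure how flat the coefficients of $a(z)^t$ are. The estimate is of Kolmogorov--Rogozin type \cite{petrov}, and we include the short proof.

\begin{lemma}\label{lem:flat}
For $t\ge1$ we have $\sum_y\PP(S_t=y)^2\le2m/(\kappa\sqrt{vt})$.
\end{lemma}

\begin{proof}
The sum equals $p_t=\frac1{2\pi}\int_0^{2\pi}|a(e^{\mathrm ix})|^{2t}dx$, which is nonincreasing in $t$. It also equals $\PP(W_t=0)$, where $W=S-S'$ and $S'$ is an independent copy of $S$. Since $|W_l|$ is a submartingale, by separating the event $W_l=0$ we find $\EE|W_{l+1}|\ge\EE|W_l|+p_l\,\EE|W_1|$. By Jensen's inequality and \eqref{eq:mk}, $\EE|W_1|\ge\EE|X-\mu|\ge\kappa v/m$. Hence $tp_t\kappa v/m\le\EE|W_t|\le\sqrt{2vt}$.
\end{proof}

The chain may stay in a zone for an arbitrarily long time. However, no choice of the boundary entries can keep it in a thin layer beside the zone.

\begin{lemma}\label{lem:layer}
Let $w,\lambda$ be real numbers and $t$ an integer such that $m\le w\le\lambda/3$, $|\mu|\lambda\le v$, $2\lambda\le n-2b$ and $t\ge\lambda^2/v$. Set $\mathcal Y=\{y:\ 2m<d(y)\le w\}$. Then, for any $A_1,A_2,\ldots\in\cM_n(a,b)$ and any initial state,
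\[
\frac1t\sum_{l=0}^{t-1}\PP(Z_l\in\mathcal Y)\le\frac{30w}{\kappa\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the $C^1$ function on $\mathbb R$ which vanishes on $(-\infty,b]$, satisfies $\varphi''=1/(3w)$ on $(b,b+3w)$ and $\varphi''=-1/\lambda$ on $(b+3w,b+3w+\lambda)$, and is constant afterwards. Then $0\le\varphi'\le1$ and $0\le\varphi\le\lambda$. Since $\varphi$ is constant on each zone, $\varphi(Z_{l+1})=\varphi(Z_l+X_{l+1})$ unless $Z_l\in\{0,n+1\}$.

Expand $\varphi(y+X)$ to first order at $y+\mu$. The linear term has mean zero, and the remainder is at least $-(X-\mu)^2/(2\lambda)$. Let $\mathcal Y_-=\{y:\ b+2m<y\le b+w\}$. If $y\in\mathcal Y_-$ and $|X-\mu|\le m$, then $y+\mu$ and $y+X$ lie in $[b,b+3w]$, and the remainder equals $(X-\mu)^2/(6w)$. Moreover $\varphi(y+\mu)\ge\varphi(y)-v/\lambda$. Therefore
\[
\EE\varphi(Z_{l+1})\ge\EE\varphi(Z_l)-\frac{3v}{2\lambda}+\frac{\kappa v}{6w}\PP(Z_l\in\mathcal Y_-);
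\]
the absorbing states cause no exception, since there $\varphi(Z_l)$ does not change. Summing over $l$ gives
\[
\frac{\kappa v}{6w}\sum_{l=0}^{t-1}\PP(Z_l\in\mathcal Y_-)\le\lambda+\frac{3vt}{2\lambda}\le\frac{5vt}{2\lambda}.
\]
If $n$ is finite, the layer beside the right zone satisfies the same bound by symmetry. Adding the two bounds proves the claim.
\end{proof}

We can now prove the key estimate. The {\em compression} of a matrix to a set $K$ of indices is its principal submatrix on $K$.

\begin{theorem}\label{thm:contr}
Assume \eqref{eq:mk}. There is a constant $C_0\ge1$, depending only on $\kappa$, with the following property. Let
\[
\lambda\ge C_0m,\qquad|\mu|\lambda\le v,\qquad2\lambda\le n-2b,\qquad t=\lfloor3\lambda^2/v\rfloor.
\]
Let $B_1,\ldots,B_t$ be the compressions of $A_1,\ldots,A_t\in\cM_n(a,b)$ to a set $K$ with at most $N$ interior indices. Then
\[
V_r(B_1\cdots B_t)\le e^{-r}\qquad\hbox{for every integer }r\ge C_0(b+m+mN/\lambda).
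\]
The same holds, with $b=0$ and no condition involving $n$, for the compression of the bi-infinite matrix $\mathcal L=(a_{j-i})_{i,j\in\ZZ}$ to a set of at most $N$ indices.
\end{theorem}

\begin{proof}
Set
\[
\eta=2^{-16},\qquad w=\frac{\eta\kappa\lambda}{30},\qquad t_1=\left\lceil\frac{\lambda^2}v\right\rceil,\qquad t_2=\left\lfloor\frac{\eta w^2}{4v}\right\rfloor.
\]
Since $v\le m^2/\kappa$, for $C_0$ large we have $w\ge m$, $t_2\ge\eta w^2/(8v)$ and $t_1+t_2\le t$. We may assume that $r\le|K|$. Call a set of $r$ indices of $K$ {\em good} if at most $r/4$ of them lie in the layer $\mathcal Y$ of Lemma \ref{lem:layer}. Let $\Delta$ be the diagonal projection onto the good sets, and write $M_l=B_l^{[r]}$, so that $\|M_l\|_\infty\le1$.

We first show that
\begin{equation}\label{eq:good}
\|\Delta M_{l+1}\cdots M_{l+t_2}\|_\infty\le8^{-r},\qquad0\le l<t_1.
\end{equation}
The elements of a good set are distinct, so at most $2b+4m\le r/4$ of them satisfy $d(x)\le2m$. Hence at least $r/2$ of them satisfy $d(x)>w$. For such an $x$, write row $x$ of $B_{l+1}\cdots B_{l+t_2}$ as $f+g$, where $f$ is the contribution of the paths with $|S_{l+s}-S_l|\le w$ for all $s\le t_2$.

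These paths stay in $\cI$. Thus $f$ is supported in $K\cap\cI$ and $0\le f(y)\le\PP(x+S_{t_2}=y)$. Lemma \ref{lem:flat} gives $\|f\|_2^2\le\theta:=2m/(\kappa\sqrt{vt_2})$, and $\theta\lambda/m$ is bounded in terms of $\kappa$. Consequently $r\ge N\theta/\eta^2$ for $C_0$ large. Since $|\mu|t_2\le w/2$, Kolmogorov's inequality gives $\|g\|_1\le4vt_2/w^2\le\eta$. By Lemma \ref{lem:had}, the exterior product of these rows has $\ell^1$ norm at most $(2\eta)^{r/2}e^{r/2}\le8^{-r}$. The remaining rows have $\ell^1$ norm at most $1$, and \eqref{eq:good} follows.

Next, consider $r$ independent copies of the chain $Z$, started at the elements of a set $J\subset K$. Let $\tau\ge0$ be the first time at which at most $r/4$ of them are in $\mathcal Y$. Let $U_i\in[0,1]$ be the fraction of the times $0,\ldots,t_1-1$ which the $i$th copy spends in $\mathcal Y$. By Lemma \ref{lem:layer}, $\EE U_i\le\eta$, and so $\EE\,\eta^{-U_i}\le1+\EE U_i/\eta\le2$ by convexity. If $\tau\ge t_1$, then $\sum_iU_i>r/4$. By independence,
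\begin{equation}\label{eq:tau}
\PP(\tau\ge t_1)\le\eta^{r/4}2^r=8^{-r}.
\end{equation}

Finally, define $\Gamma_0=I$ and $\Gamma_{l+1}=\Gamma_l(I-\Delta)M_{l+1}$. Then
\begin{equation}\label{eq:split}
M_1\cdots M_t=\sum_{l=0}^{t_1-1}\Gamma_l\Delta M_{l+1}\cdots M_t+\Gamma_{t_1}M_{t_1+1}\cdots M_t.
\end{equation}
A minor of $B_l$ is bounded in modulus by the corresponding permanent. The permanent is the probability that $r$ independent copies, which occupy the row set before step $l$, occupy the column set after it. Hence row $J$ of $\Gamma_l\Delta$ has $\ell^1$ norm at most $\PP(\tau=l)$, and row $J$ of $\Gamma_{t_1}$ has $\ell^1$ norm at most $\PP(\tau\ge t_1)$. By \eqref{eq:good}, \eqref{eq:tau} and \eqref{eq:split}, row $J$ of $M_1\cdots M_t$ has $\ell^1$ norm at most $2\cdot8^{-r}\le e^{-r}$.

For $\mathcal L$ there are no zones. Every set is good, and \eqref{eq:good} with $l=0$ is enough.
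\end{proof}

\section{Powers and exponential of a banded QT matrix}\label{sec:band}
From now on, for $A_1,\ldots,A_k\in\cM_n(a,b)$, we write
\begin{equation}\label{eq:Dk}
P_l=A_1\cdots A_l,\qquad D_k=P_k-T_n(a^k).
\end{equation}
We show that only the rows and the columns near the zones matter, and then apply Theorem \ref{thm:contr} to them. These two steps do not need a banded symbol, and will be used again in Section \ref{sec:gen}.

Let $a(z)$ be stochastic with $\sum_j|j|a_j<\infty$, and let $L\ge1$ and $\delta>0$ be such that
\begin{equation}\label{eq:G}
\PP\left(|S_l-l\mu|\le\tfrac18|\mu|l+L\ \hbox{ for }0\le l\le k\right)\ge1-\delta.
\end{equation}
Let $\Pi$ be the diagonal projection onto the indices $y$ with $d(y)\le4L$. For an $n\times n$ matrix $M$, set $M^\circ=(I-\Pi)M(I-\Pi)$, so that
\begin{equation}\label{eq:three}
M=\Pi M+(I-\Pi)M\Pi+M^\circ.
\end{equation}
Write $n'=n-2b$, and observe that $n'>7L$ if $\Pi\ne I$.

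\begin{lemma}\label{lem:core}
Assume \eqref{eq:G}.
\begin{enumerate}
\item If $|\mu|k\le2n'$, then $\|D_k^\circ\|_\infty\le4\delta$.
\item If $|\mu|k>2n'$, $|\mu|\le L$ and $k_1=\lfloor2n'/|\mu|\rfloor$, then $\|P_{k_1}^\circ\|_\infty\le2\delta$ and $\|T_n(a^k)^\circ\|_\infty\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Pi\ne I$. We treat $\mu\ge0$; for $\mu<0$ the two zones exchange their roles. Statements about an empty zone are void.

Suppose that $\mu k\le2n'$. The reversed walk $S_k-S_{k-l}$ has the same law as $S_l$. With probability at least $1-2\delta$, both satisfy the inequalities in \eqref{eq:G}. In this event, for $0\le s\le l\le k$,
\begin{equation}\label{eq:drops}
S_l\ge-L,\qquad S_k-S_l\ge-L,\qquad S_l-S_s\ge-\tfrac14\mu k-2L\ge-n'.
\end{equation}
Let $Z_0=i$ with $d(i)>4L$. By the first inequality, $i+S_l$ does not enter the left zone. If it does not enter the right zone either, then $Z_k=i+S_k$.

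Otherwise $d(i+S_k)\le L$ by the second inequality, and $Z$ also visits the right zone. Let $s\le k$ be the time of its last visit. By the third inequality it does not reach the left zone afterwards. Thus $Z_k=Z_s+S_k-S_s$, and $d(Z_k)\le L$.

In both cases, for $d(j)>4L$, we have $Z_k=j$ if and only if $i+S_k=j$. The complementary event has probability at most $2\delta$ and contributes at most $4\delta$ to the $\ell^1$ norm of row $i$ of $D_k^\circ$. This proves the first claim.

For the second, observe that $\mu k_1\ge2n'-L\ge\frac{13}7n'$. For $l\ge k_1$, the inequality in \eqref{eq:G} gives $S_l\ge\frac78\mu k_1-L>n'$, and hence $i+S_l\notin\cI$. Taking $l=k$ gives the bound on $T_n(a^k)^\circ$. Taking $l=k_1$, and using the preceding argument with $k_1$ in place of $k$, gives the bound on $P_{k_1}^\circ$.
\end{proof}

\begin{theorem}\label{thm:gen}
Let $a(z)$ be stochastic, with $0<v<\infty$, and assume \eqref{eq:mk}. Let $\nu\ge1$ be an integer, let $R\ge4\nu$, and suppose that \eqref{eq:G} holds with
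\[
L=R(\lambda_0+m),\qquad\lambda_0=\min\left\{\sqrt{\frac{kv}{3\nu}},\ \frac v{|\mu|}\right\},
\]
where $v/0=\infty$. Set $r=\lceil C_1(b+mR)\rceil$, where $C_1$ is a large enough constant depending only on $\kappa$. Then the distance from $D_k$ to the matrices of rank at most $5r$ is at most
\[
8\delta+4re^{-\nu}
\]
in the infinity norm. If $\|A_l\|_1\le1$ for all $l$, it is at most $7\delta^{1/2}+4e^{-\nu/2}$ in the spectral norm.
\end{theorem}

\begin{proof}
Let $h=\lfloor3\nu\lambda_0^2/v\rfloor$. Then $h\le k$ and $|\mu|h\le3\nu\lambda_0\le\frac34L$. From \eqref{eq:G} we obtain
\begin{equation}\label{eq:short}
\PP\left(\max_{l\le h}|S_l|\le2L\right)\ge1-\delta.
\end{equation}

Let $B$ be the product of the compressions of $h$ consecutive factors $A_l$ to a set with $N\le24L$ interior indices. We claim that
\begin{equation}\label{eq:VB}
V_r(B)\le e^{-r\nu}.
\end{equation}
Set $\lambda=\min\{\lambda_0,n'/2\}$. Since also $N\le n'$, we have $N\le24R(\lambda+m)$. If $\lambda<C_0m$, the order of $B$ is at most $2b+24(C_0+1)mR<r$, and $V_r(B)=0$. If $\lambda\ge C_0m$, then $mN/\lambda\le48mR$, and Theorem \ref{thm:contr} applies to $\nu$ disjoint groups of $\lfloor3\lambda^2/v\rfloor$ consecutive factors. This proves \eqref{eq:VB}. With $\lambda=\lambda_0$, the same argument applies to the $h$th power of a compression of $\mathcal L$ to at most $24L$ indices. In both cases Lemma \ref{lem:vol} shows that $B$ is within $re^{-\nu}$ of a matrix of rank less than $r$.

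Now take the set $K$ of the indices with $d(y)\le8L$, which has at most $16L$ interior elements. By \eqref{eq:osc}, in the event \eqref{eq:short}, a path of $h$ steps which starts or ends at a point with $d(y)\le4L$ satisfies $d(Z_l)\le8L$ throughout. Let $Q$ be the product of $h$ consecutive factors, and $B$ the product of their compressions to $K$, padded with zeros. Then
\begin{equation}\label{eq:QB}
\|\Pi(Q-B)\|_\infty\le\delta,\qquad\|(Q-B)\Pi\|_\infty\le\delta.
\end{equation}
For $h\le l\le k$, apply this to the first $h$ and to the last $h$ factors of $P_l$, and multiply by the other factors, which have norm at most $1$. We find that $\Pi P_l$ and $P_l\Pi$ are each within $\rho:=\delta+re^{-\nu}$ of a matrix of rank at most $r$.

The matrix $T_n(a^k)$ is a submatrix of $\mathcal L^k$. The interior indices selected by $\Pi$ are covered by two intervals with at most $4L$ points each. At most $24L$ integers lie within distance $4L$ of them, and we compress $\mathcal L$ to these integers. The same reasoning shows that $\Pi T_n(a^k)$ and $T_n(a^k)\Pi$ are each within $\rho$ of a matrix of rank at most $r+2b$. The term $2b$ accounts for the rows, or columns, in the zones.

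If $\Pi=I$ or $|\mu|k\le2n'$, then \eqref{eq:three} and Lemma \ref{lem:core} show that $D_k$ is within $4\rho+4\delta$ of a matrix of rank at most $4r+4b\le5r$.

In the remaining case we have $|\mu|\le m\le L$ and $|\mu|k_1\ge2n'-L>|\mu|h$, so that $h\le k_1\le k$. By \eqref{eq:three} and Lemma \ref{lem:core}, $P_{k_1}$ is within $2\rho+2\delta$ of a matrix of rank at most $2r$. Hence so is $P_k=P_{k_1}A_{k_1+1}\cdots A_k$. Likewise, $T_n(a^k)$ is within $2\rho+\delta$ of a matrix of rank at most $2r+4b$. This completes the proof for the infinity norm.

If $\|A_l\|_1\le1$, all the factors have spectral norm at most $1$. By \eqref{eq:VB} and Lemma \ref{lem:vol}, $\sigma_r(B)\le e^{-\nu/2}$. The matrices neglected in \eqref{eq:QB}, in its analogue for $\mathcal L$, and in the second part of Lemma \ref{lem:core} have $1$-norm at most $1$, while $\|D_k^\circ\|_1\le2$. The last claim follows by applying $\|M\|_2^2\le\|M\|_1\|M\|_\infty$ to each of them.
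\end{proof}

For a banded symbol, $\delta$ decays exponentially with $R$. This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $a(z)=\sum_{j=-n_-}^{n_+}a_jz^j$ be stochastic, with $n_\pm\ge0$ and $m=n_-+n_+\ge1$. Let $2b<n\le\infty$, $k\ge1$, $A_1,\ldots,A_k\in\cM_n(a,b)$ and $0<\varepsilon\le1$. Then
\[
\rk_{\varepsilon,\infty}\left(A_1\cdots A_k-T_n(a^k)\right)\le C\left(b+m\log\frac{2m}\varepsilon\right).
\]
If moreover $\|A_l\|_1\le1$ for all $l$, then
\[
\rk_{\varepsilon,2}\left(A_1\cdots A_k-T_n(a^k)\right)\le C\left(b+m\log\frac2\varepsilon\right).
\]
\end{theorem}

\begin{proof}
We may assume that $v>0$. Indeed, if $a(z)$ is a monomial, choose a different monomial $z^j$ in the band, replace $A_l$ by $(1-\tau)A_l+\tau T_n(z^j)$, use the tolerance $\varepsilon/2$, and let $\tau\to0$. Condition \eqref{eq:mk} then holds with $\kappa=1$.

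With the notation of Theorem \ref{thm:gen}, let $\xi=1/(8(\lambda_0+m))$. Since $\xi|X-\mu|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$, we have $\EE e^{\pm\xi(X-\mu)}\le e^{\xi^2v}$. Apply Ville's inequality to the two supermartingales $\exp(\pm\xi(S_l-l\mu)-\xi^2vl)$. With probability at least $1-2e^{-\nu}$,
\[
|S_l-l\mu|\le\xi vl+8\nu(\lambda_0+m)\qquad\hbox{for all }l.
\]
If $\lambda_0=v/|\mu|$, then $\xi vl\le|\mu|l/8$. Otherwise $kv=3\nu\lambda_0^2$, and $\xi vl\le\nu\lambda_0$ for $l\le k$. Thus \eqref{eq:G} holds with $R=9\nu$ and $\delta=2e^{-\nu}$.

Theorem \ref{thm:gen} now gives an approximation of rank $O(b+m\nu)$ with error at most $C'(b+m)e^{-\nu/2}$ in the infinity norm, where $C'\ge2$ is absolute. Choose $\nu=\lceil2\log(C'(b+m)/\varepsilon)\rceil$, and observe that $m\log(b+m)\le m\log m+b$. This proves the first bound. In the spectral norm the error is at most $14e^{-\nu/2}$, and we choose $\nu=\lceil2\log(14/\varepsilon)\rceil$.
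\end{proof}

Since the bounds do not depend on the coefficients, they pass to the exponential.

\begin{corollary}\label{cor:exp}
Let $a(z)$ be as in Theorem \ref{thm:main}, let $A\in\cM_n(a,b)$ and $t\ge0$. Then the matrix
\[
F(t)=\exp(t(A-I))-T_n\left(\exp(t(a-1))\right)
\]
satisfies the first bound of Theorem \ref{thm:main}, with an absolute constant. If $\|A\|_1\le1$, it satisfies the second bound too.
\end{corollary}

\begin{proof}
For $\tau=t/k\le1$, the matrix $I+\tau(A-I)$ belongs to $\cM_n(1+\tau(a-1),b)$, and it has $1$-norm at most $1$ if $A$ has. The correction of its $k$th power converges in norm to $F(t)$ as $k\to\infty$. Apply Theorem \ref{thm:main} with the tolerance $\varepsilon/2$.
\end{proof}

Both terms in these bounds are needed. We prove this for the exponential; by the limit just used, the conclusion carries over to powers.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m\ge1$ and $b\ge0$ be integers, let $0<\varepsilon\le\varepsilon_0$, and let $a(z)=(z^m+z^{-m})/2$, which has bandwidth $2m$. There exist a symmetric $A\in\cM_\infty(a,b)$ and $t>0$ such that
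\[
\rk_{\varepsilon,p}(F(t))\ge c\left(b+m\log\frac1\varepsilon\right),\qquad p=2,\infty.
\]
\end{theorem}

\begin{proof}
If $b>m$, take $A=I_{b-m}\oplus T(a)$. Each coefficient of $\exp(t(a-1))$ tends to $0$ as $t\to\infty$, so the leading block of order $b-m$ of $F(t)$ tends to the identity. This gives the lower bound $b-m$. It remains to obtain a lower bound of order $m\log(1/\varepsilon)$ with $A=T(a)$.

First let $m=1$, let $r$ be even and $t=4r$. By the reflection principle, $F(t)_{i,j}=-e^{-4r}c_{i+j}$, where $\sum_jc_jz^j=e^{2rz}e^{2r/z}$. Let $H$ be the leading $r\times r$ block of $F(t)$, so that $\|H\|_2\le1$. The bi-infinite Toeplitz matrices of $e^{2rz}$ and $e^{2r/z}$ are limits of products of nonnegative bidiagonal matrices, so all their minors are nonnegative. Their principal minors equal $1$. Reversing the rows of $H$ and keeping one term of the Cauchy--Binet formula, we get
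\[
e^{4r^2}|\det H|\ge\det\left(\frac{(2r)^{r+1+j-i}}{(r+1+j-i)!}\right)_{i,j=1}^r=(2r)^{r(r+1)}\prod_{j=1}^r\frac{(j-1)!}{(r+j)!}\ge1.
\]
Here the determinant reduces to a Vandermonde determinant once the powers of $2r$, and the factor $1/(r+j)!$ of column $j$, are extracted.

It follows that $\sigma_{r/2}(H)\ge e^{-8r}$. The singular value decomposition provides $U$ and $V$ such that $UHV=I_{r/2}$ and $\|U\|_p\|V\|_p\le re^{8r}\le e^{9r}$ for $p=2,\infty$. For general $m$, up to a permutation, $F(t)$ is the direct sum of $m$ copies of the matrix just considered. Using $m$ copies of $U$ and $V$, we find that $\rk_{\varepsilon,p}(F(t))\ge mr/2$ whenever $\varepsilon<e^{-9r}$.
\end{proof}

\section{A generalization}\label{sec:gen}
We now allow infinitely many nonzero coefficients. Every stochastic symbol with $0<v<\infty$ satisfies \eqref{eq:mk} with $\kappa=1/2$ and some $m$, which acts as an effective bandwidth.

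\begin{theorem}\label{thm:var}
Let $a(z)$ be stochastic, let $A_1,A_2,\ldots\in\cM_n(a,b)$, let $D_k$ be as in \eqref{eq:Dk}, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item If $0<v<\infty$ and \eqref{eq:mk} holds, then for all $k$
\[
\rk_{\varepsilon,\infty}(D_k)\le C_\kappa\left(b+m\log m+m/\varepsilon\right),
\]
where $C_\kappa$ depends only on $\kappa$. If also $\|A_l\|_1\le1$ for all $l$, then $\rk_{\varepsilon,2}(D_k)\le C_\kappa(b+m/\varepsilon^2)$.
\item If $\sum_j|j|a_j<\infty$, $\mu\ne0$ and $n=\infty$, then $\sup_k\rk_{\varepsilon,\infty}(D_k)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Theorem \ref{thm:gen}. If $\lambda_0=v/|\mu|$, then by Kingman's inequality each of the two walks $\pm(S_l-l\mu)-|\mu|l/8$ has a supremum with expectation at most $4\lambda_0$. Hence the event in \eqref{eq:G} fails with probability at most $8\lambda_0/L\le8/R$. Otherwise, by Kolmogorov's inequality, it fails with probability at most $kv/L^2\le3\nu/R^2\le1/R$. In both cases we may take $\delta=8/R$.

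For the infinity norm choose $R=4\nu+128/\varepsilon$ and $\nu=\lceil C'\log(2(b+m)/\varepsilon)\rceil$, with $C'$ large in terms of $\kappa$. Then $8\delta+4re^{-\nu}\le\varepsilon$, and the bound on the rank follows as in Theorem \ref{thm:main}. For the spectral norm choose $R=4\nu+1600/\varepsilon^2$ and $\nu=\lceil2\log(8/\varepsilon)\rceil$.

Under the assumptions of the second part, the strong law of large numbers gives an $L$, independent of $k$, for which \eqref{eq:G} holds with $\delta=\varepsilon/4$. By Lemma \ref{lem:core}, $\|D_k^\circ\|_\infty\le\varepsilon$, while $D_k-D_k^\circ$ has rank at most $2(b+4L)$.
\end{proof}

The bounds of the first part also hold for $F(t)$, uniformly in $t$, provided that \eqref{eq:mk} is replaced by
\begin{equation}\label{eq:mkexp}
0<\kappa\sum_{j\in\ZZ}j^2a_j\le\sum_{|j|\le m}j^2a_j.
\end{equation}
Indeed, for small $\tau$ the symbol $1+\tau(a-1)$ then satisfies \eqref{eq:mk} with the parameters $m+1$ and $\kappa/2$, and we may argue as in Corollary \ref{cor:exp}.

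When the drift is zero, the second moment cannot be replaced by anything smaller.

\begin{theorem}\label{thm:counter}
Let $\omega(j)>0$, $j\ge1$, satisfy $\liminf_{j\to\infty}\omega(j)/j^2=0$. There is a stochastic symbol with $a_j=a_{-j}$ and $\sum_{j\ge1}\omega(j)a_j<\infty$ such that, for $\varepsilon=1/200$,
\[
\sup_k\ \rk_{\varepsilon,p}\left(T(a)^k-T(a^k)\right)=\infty,\qquad p=2,\infty.
\]
\end{theorem}

\begin{proof}
We choose positive integers $m_1<m_2<\cdots$ recursively, and set
\[
v_s=1+\sum_{i=1}^{s-1}q_im_i^2,\qquad q_s=\frac{s^2v_s}{m_s^2}.
\]
By the assumption on $\omega$, we can take $m_s$ such that $q_s\omega(m_s)\le2^{-s}$ and $q_s\le q_{s-1}/4$, where $q_0=1$. The symbol
\[
a(z)=1+\sum_{s\ge1}q_s\left(\frac{z^{m_s}+z^{-m_s}}2-1\right)
\]
is symmetric and stochastic, and $\sum_{j\ge1}\omega(j)a_j<\infty$. Set $E_k=T(a)^k-T(a^k)$. The entry $(i,j)$ of $-E_k$ is the probability that the walk started at $i$ leaves the positive integers and is at $j$ at time $k$. In particular $0\le-E_k\le T(a^k)$ entrywise, and $\|E_k\|_p\le1$.

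Let $s$ be large and $k=\lceil1/q_s\rceil$. Call a step {\em long} if its modulus is at least $m_s$. A step is long with probability $q\le4q_s/3$. The probability that there are exactly two long steps among the first $k$, the first equal to $-m_s$ and the second to $m_s$, is
\[
\binom k2\left(\frac{q_s}2\right)^2(1-q)^{k-2}\ge\frac18e^{-4/3}-o(1)\ge\frac1{40}.
\]
Given this event and the times of the two long steps, the other steps are independent and centered. Their total variance is at most $kv_s/(1-q)\le2m_s^2/s^2$. By Kolmogorov's inequality, their partial sums are bounded in modulus by $w=\lceil2m_s/s\rceil$ with conditional probability at least $1/2$. Consequently
\begin{equation}\label{eq:mass}
\sum_{|j-i|\le w}(-E_k)_{i,j}\ge\frac1{80},\qquad w<i\le m_s-w.
\end{equation}

Choose $N=\lfloor(m_s-w)/(3w)\rfloor$ disjoint intervals of $3w$ integers in $[1,m_s-w]$. Since $w\le3m_s/s$, we have $N\to\infty$ as $s\to\infty$. Let the columns of $V$ be the indicator vectors of these intervals, and let the rows of $U$ take the averages over their middle thirds. Then $\|U\|_p\|V\|_p\le\sqrt3$, and \eqref{eq:mass} gives $|\operatorname{trace}(UE_kV)|\ge N/80$.

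The modulus of the trace of a matrix is at most its rank times any of its operator norms. Thus, if $\|E_k-G\|_p\le\varepsilon$,
\[
\frac N{80}\le\sqrt3\,\varepsilon N+\sqrt3\,(1+\varepsilon)\rk(G).
\]
Since $\sqrt3/200<1/80$, the rank of $G$ is at least a fixed positive multiple of $N$.
\end{proof}

For $\omega(j)=j$, this symbol satisfies the assumptions of \cite{bm}. Since $\|E_k\|_2\le1$, the number of singular values of $E_k$ above $\sigma_1(E_k)/200$ is unbounded too. Hence the conclusion also holds for the relative truncation rule used there.

\section{Final remarks}\label{sec:final}
A real Toeplitz matrix with summable, nonnegative off-diagonal coefficients can be written as $\theta(T_n(a)-I)+\gamma I$, where $a(z)$ is stochastic, $\theta>0$, and $\gamma$ is the sum of the coefficients. If its bandwidth is $m$, then by Corollary \ref{cor:exp} its exponential is within $\varepsilon e^\gamma$, in the spectral norm, of a Toeplitz matrix plus a matrix of rank $O(m\log(2/\varepsilon))$. This approximation has displacement rank $O(m\log(2/\varepsilon))$ in the sense of \cite{kl}, whatever the size, the norm and the drift. The case of upwind discretizations of convection--diffusion operators with constant coefficients is included.

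Condition \eqref{eq:mkexp} covers dense matrices such as those of the Merton model tested in \cite{bm,kl}. With mesh size $h$, before normalization, the coefficients with $j=\pm1$ are $\sigma^2/(2h^2)+O(1/h)$, where $\sigma>0$ is the volatility. Those with $|j|\ge2$ are $h\phi(jh)$ for a fixed Gaussian function $\phi$. Both sums in \eqref{eq:mkexp} are then of order $h^{-2}$. For small $h$ the condition holds with $m=1$ and with $\kappa$ independent of $h$. The numerical rank of the normalized correction is thus bounded independently of the mesh, in agreement with the experiments of \cite{bm}.

The squaring phase of the algorithm of \cite{bm} also involves the matrices $T(c^2)-T(c)^2$, which are products of two Hankel matrices. For $c=a^k$ and $E_k=T(a)^k-T(a^k)$ we have
\[
T(c^2)-T(c)^2=E_kT(a)^k+T(c)E_k-E_{2k}.
\]
For a banded stochastic symbol, these products therefore have numerical rank $O(m\log(2/\varepsilon))$ in the spectral norm at every stage. The same holds for $c=\exp(t(a-1))$.

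\subsection{Conclusions}
For substochastic QT matrices with a banded stochastic symbol and a boundary of width $b$, the numerical rank of the correction of every power and every exponential is bounded in terms of $b$, the bandwidth and the tolerance alone. For general stochastic symbols, finiteness of the second moment is the weakest moment condition which by itself ensures boundedness in $k$.

We have not optimized the constants, which are far larger than the ranks seen in practice. In the upper bounds, the tolerance refers to the normalized matrix rather than to the largest singular value of the correction. We do not know whether the term $m\log m$ is needed in the infinity norm. Symbols with coefficients of both signs, block symbols, and corrections which occupy infinitely many columns are not covered by our results.

\end{document}
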